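\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hull Approach to Replication Prediction (HARP)\\ for High Dimensional Graph Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about an estimated graph is how much of it an independent study of the same size would reproduce. Subsampling and data splitting answer this question for graphs fitted on at most half of the data. The bootstrap and the jackknife aim at the full sample, but can be inconsistent in high dimensions. We prove that the barrier at one half can be removed whenever the question has an answer. Suppose that an oracle who knows the distribution can predict the overlap between the outputs of two independent studies of size $b$, with error tending to zero. Then, for any fixed $\varepsilon>0$, a resampling procedure called HARP predicts it to any prescribed accuracy from one sample of size $(1+\varepsilon)b$, once $b$ is large. The same holds, in relative error, for the number of discordant edges. There is no other condition on the algorithm, the distribution or the dimension, and the oracle condition is necessary. The number of refits depends only on $\varepsilon$ and the accuracy, although our bound on it is far too large for practice. The proof rests on a max--min form of bagging whose overlaps concentrate, on average over its levels, for every algorithm with bounded output. We also show that $o(\sqrt b)$ extra observations do not suffice in general. Finally, we verify the oracle condition for neighborhood selection above the noise level in well-conditioned Gaussian models of bounded degree, when the expected number of discordant edges diverges.
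\end{abstract}

\tableofcontents

\section{Introduction}

High dimensional graph estimates are often used to propose interactions for further study, for example among genes. The true graph is seldom available for comparison. A natural substitute is replication: a second laboratory collects a sample of the same size, runs the same algorithm, and counts the edges on which the two graphs differ. The first laboratory would like to know this count in advance.

\citet{LRW} made replicability a principle for tuning. Their method, StARS, refits the graph on subsamples of size $b$ from $n$ observations and measures how often the fits disagree. They prove, for any algorithm and any distribution, that this measurement is accurate when $b$ is much smaller than $n$. They also point out the price, which is that the effective sample size is $b$. With their choice $b=\lfloor 10\sqrt n\rfloor$, the graph whose stability has been assessed uses a vanishing fraction of the data.

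Data splitting reaches $b=n/2$. Beyond that point any two subsamples share observations, so the data no longer contain an independent replication. The usual remedies are the bootstrap and the jackknife, and both can fail in high dimensions, even for linear regression \citep{EP}. One can analyze overlapping fits for a particular estimator in a particular model, but this gives up the generality that makes stability attractive.

In this paper we characterize when replication can be predicted with $b$ close to $n$. There is an obvious necessary condition: an oracle who knows the distribution and has seen the first study must be able to predict the result. Our main theorem says that this condition is also sufficient.
\begin{quote}
Consider any sequence of classes of algorithms and distributions, with outputs in the unit ball of a Hilbert space. The inner product of the outputs of two independent studies of size $b$ can be predicted consistently and uniformly from one sample of size $(1+o(1))b$ if and only if the oracle can predict it consistently and uniformly.
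\end{quote}
The $o(1)$ term and the tuning of the predictor depend on the rate at which the oracle's error vanishes. For a fixed spare fraction and a fixed target accuracy, one procedure works at every rate. We prove a parallel result, in relative error, for the number of discordant edges. This is the relevant scale for sparse graphs.

The difficulty is that the oracle condition concerns only independent samples. Fits on overlapping subsamples are all that we can observe, and their similarities may remain random in the limit. We therefore replace the algorithm by an aggregated version. It has nearly the same mean, but its similarities concentrate at every overlap, so they can be extrapolated to zero overlap. The aggregation uses convex hulls of refitted graphs, and we call the procedure HARP: Hull Approach to Replication Prediction. Our results concern what is statistically possible. The constants are enormous, and we do not propose HARP in this form for data analysis.

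Section \ref{sec:problem} formulates the prediction problem. Section \ref{sec:method} reviews existing methods and defines HARP. Section \ref{sec:theory} proves the main results and a lower bound on the number of spare observations. Section \ref{sec:examples} checks the oracle condition for some standard estimators.

\section{Replicating a High-dimensional Graph}
\label{sec:problem}

Let $X_1,\ldots,X_n$ be i.i.d.\ from a distribution $P$. An \emph{algorithm} $\psi$ is a measurable, possibly randomized, map from $b$ observations to the unit ball of a separable Hilbert space. Different calls use independent internal randomness. Let $X_1',\ldots,X_b'$ be an independent sample from $P$. We want to predict the \emph{overlap}
\[
R=\bigl\langle\psi(X_1,\ldots,X_b),\,\psi(X_1',\ldots,X_b')\bigr\rangle .
\]

Suppose the two studies return edge sets $\hat E$ and $\hat E'$ on $p$ vertices, and let $\Delta=|\hat E\,\triangle\,\hat E'|$ be the number of discordant edges. Two codings of a graph are useful.
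\begin{itemize}
\item The \emph{sign coding} gives each pair of vertices the value $\pm\binom p2^{-1/2}$, according to whether it is an edge. Then $R=1-2\Delta/\binom p2$ and $\E R=1-2D_b$. Here $D_b=\binom p2^{-1}\sum_e2\theta_e(1-\theta_e)$, where $\theta_e=\P(e\in\hat E)$, is the total instability targeted by StARS.
\item The \emph{cosine coding} divides the indicator vector of $\hat E$ by $|\hat E|^{1/2}$, and codes the empty graph by $0$. Then $R=|\hat E\cap\hat E'|/(|\hat E|\,|\hat E'|)^{1/2}$ measures the fraction of reported edges that replicate.
\end{itemize}

Let $m$ and $C$ be the mean and the covariance operator of $\psi=\psi(X_1,\ldots,X_b)$, and put
\[
q=\E R=\|m\|^2 .
\]
An oracle who knows $P$ and everything about the first study minimizes mean squared error by predicting $\ip{\psi}{m}$. Its risk is
\[
\sigma^2=\E\ip{\psi}{C\psi}=\mathrm{trace}(C^2)+\ip{m}{Cm}.
\]
No predictor that is independent of the second study has smaller risk. Since $\Var(R)=\sigma^2+\ip m{Cm}$, we have
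\begin{equation}\label{eq:sigma}
\|C\|_{\rm op}\le\sigma,\qquad \sigma^2\le\Var(R)\le2\sigma^2 .
\end{equation}
Thus the oracle succeeds exactly when $R$ concentrates, and predicting $R$ is then the same as estimating $q$. A small value of $\sigma$ does not mean that the graph is stable. For example, if the edges are independent fair coins, the sign coding has $D_b=1/2$ and $\sigma^2=\binom p2^{-1}$.

\section{Replication Prediction}
\label{sec:method}

\subsection{Existing Methods}

The guarantees of \citet{LRW}, like those of classical subsampling \citep{PRW}, require $b/n\to0$. Stability selection \citep{MB10,SS} uses $b=n/2$ and controls false selections. \citet{NSB} study an index of agreement between selected sets, estimated from several datasets. \citet{SM} bound this index from above under size and power constraints, and from below for bagged selectors. Their lower bound is informative when the subsampling fraction is small.

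For $b\le n/2$, disjoint subsamples give unbiased estimates of $q$ and of related variances \citep{FHDB,WL,XZS}. For $b>n/2$, the jackknife and its iterates give inequalities in expectation \citep{ES,BH}, which do not by themselves yield consistency. \citet{EP} and \citet{Clarte} show that standard resampling estimates are inconsistent in high dimensional regression. \citet{BK} obtain consistent estimates for subsampled regression estimators by using the exact asymptotics of Gaussian designs.

There are also impossibility results for black-box methods. They concern tests of algorithmic stability \citep{KB} and of performance \citep{LB}, when the available sample is not much larger than the training size. To our knowledge, no earlier result estimates $q$ for a general algorithm with $b>n/2$ under a hypothesis about independent replications alone.

The following example shows why such a hypothesis is hard to use. Each observation carries a fair sign and a uniformly random pair of vertices, with $p^2\gg b$. If the $b$ signs have positive sum, the algorithm returns the indicator of the listed pairs divided by $\sqrt b$. Otherwise it returns $0$. Independent runs have overlap $o_P(1)$, so $\sigma\to0$. Two runs sharing $tb$ observations have overlap $t\cdot1\{\text{both sums are positive}\}+o_P(1)$. When $b$ is proportional to $n$, this remains random even after averaging over all such pairs of subsamples.

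\subsection{HARP: Hull Approach to Replication Prediction}

Fix $\varepsilon\in(0,1]$, and suppose that $n\ge(1+\varepsilon)b$ and $b\ge8/\varepsilon$. Put
\[
r=\lfloor\varepsilon b/2\rfloor,\qquad s=b+r,\qquad\gamma=\varepsilon/8 .
\]
Then $s+r\le n$ and $\gamma s\le r/2$. The procedure has two integer parameters, a number of levels $J\ge1$ and a degree $d\ge1$. For $0\le j\le J+1$, define
\begin{equation}\label{eq:par}
\begin{gathered}
\rho_j=(1-\gamma)^{3^{j-J-1}},\qquad K=\frac{12}{1-\rho_0},\qquad \alpha_j=(40J)^{-K^j},\\
N_j=\lceil\alpha_j^{-2}\rceil,\qquad M_j=\lceil32J/\alpha_{J+1}\rceil^{J+1-j}.
\end{gathered}
\end{equation}
These numbers depend only on $\varepsilon$ and $J$. They satisfy $\rho_{j+1}=\rho_j^3\ge1-\gamma$ and $\alpha_{j+1}=\alpha_j^K$.

A \emph{run} on an index set $Y$ applies $\psi$ to $b$ observations drawn from $(X_i)_{i\in Y}$ without replacement, in random order. Given an index set $I$ of size $s$, we construct the level-$j$ aggregate in three steps.
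\begin{enumerate}
\item \emph{Thin.} A \emph{level-$j$ pool} $Y\subset I$ keeps each index independently with probability $\rho_j$.
\item \emph{Minimize.} Make $M_j$ independent runs on $Y$. The \emph{hull point} $u_j(Y)$ is the point of smallest norm in the convex hull of their outputs. If $|Y|<b$, put $u_j(Y)=0$.
\item \emph{Maximize.} Repeat the first two steps independently $N_j$ times. The \emph{aggregate} $U_j(I)$ is the hull point of largest norm, with ties resolved in favor of the first.
\end{enumerate}
Informally, minimization removes dependence on global features of the sample, such as the sum of signs above, because some of the runs will have altered them. Maximization removes dependence on a few exceptional observations, because some of the pools will have omitted them.

It remains to extrapolate to zero overlap. Let $\tau=1-\gamma/d$, let $T_d$ be the Chebyshev polynomial of degree $d$, and define the weights $a_i$ by
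\[
Q(y)=\frac{T_d(2y/\tau-1)}{T_d(2/\tau-1)}=\sum_{i=0}^da_iy^i .
\]
This use of Chebyshev polynomials is classical; see, for example, \citet{LN}. Put $\ell_i=\lceil(1-\tau^i)s\rceil\le r$ and $I_i=\{\ell_i+1,\ldots,\ell_i+s\}$. The HARP estimate is
\begin{equation}\label{eq:harp}
\hat q=\frac1J\sum_{j=1}^J\sum_{i=0}^da_i\bigl\langle U_j(I_0),U_j'(I_i)\bigr\rangle ,
\end{equation}
truncated to $[0,1]$. All aggregates, primed or not, use independent pools and runs. With $B=\max_{1\le j\le J}N_jM_j$, there are at most $(d+2)JB$ runs. The subsamples are chosen without looking at the data, and only inner products of outputs are needed.

\section{Theoretical Properties}
\label{sec:theory}

The key result is that the overlaps of aggregates concentrate, whatever the algorithm does. We prove this first and then draw the consequences for prediction. By Chernoff's bound, a pool at any level satisfies
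\begin{equation}\label{eq:small}
\P(|Y|<b)\le e^{-r/6}.
\end{equation}

\begin{theorem}[Self-Averaging]\label{thm:key}
Suppose that $b$ is large enough that $e^{-r/6}\le\alpha_{J+1}/2$. Let $I$ and $I'$ be any index sets of size $s$, and let $R_j=\ip{U_j(I)}{U_j'(I')}$. For every algorithm $\psi$ and every distribution $P$,
\[
\frac1J\sum_{j=1}^J\E|R_j-\E R_j|\le\frac9{\sqrt J}.
\]
\end{theorem}

The proof uses two lemmas. Let $Z$ have finitely many i.i.d.\ coordinates. A \emph{$\rho$-correlated copy} $\tilde Z$ keeps each coordinate independently with probability $\rho$ and redraws the others. We write $F$ for the set of coordinates kept. The pair $(Z,\tilde Z)$ is exchangeable. The set $F$ is independent of $Z$, and it is also independent of $\tilde Z$.

\begin{lemma}\label{lem:rhc}
Let $w,w'$ take values in $[0,1]$, and suppose that $\E w(Z)\ge\alpha$ and $\E w'(Z)\ge\alpha$, where $0<\alpha\le1/2$. If $\rho\le\rho_0$, then $\E[w(Z)w'(\tilde Z)]\ge\alpha^K$.
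\end{lemma}

\begin{proof}
We use the reverse hypercontractive inequality of \citet[Corollary 1.9 and Theorem 1.14 of the arXiv version]{MOS}. On a finite product space, if $\P(Z\in A)=e^{-x^2/2}$ and $\P(Z\in A')=e^{-y^2/2}$ with $x,y\ge0$, then
\[
\P(Z\in A,\tilde Z\in A')\ge\exp\Bigl(-\frac{x^2+2\sqrt\rho\,xy+y^2}{2(1-\rho)}\Bigr).
\]
The bound does not depend on the space. It extends to general spaces by approximating $A$ and $A'$ in measure, using finite partitions of the coordinate space. The sets $\{w\ge\alpha/2\}$ and $\{w'\ge\alpha/2\}$ have probability at least $\alpha/2$. Hence the expectation is at least $(\alpha/2)^{2+4/(1-\rho)}\ge\alpha^{12/(1-\rho)}\ge\alpha^K$.
\end{proof}

The second lemma says that when a pool is thinned further, its hull point can move appreciably only by gaining norm. It uses a leave-one-out argument of the kind familiar for support vector machines \citep{Vapnik}.

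\begin{lemma}\label{lem:nest}
Assume the condition on $b$ in Theorem \ref{thm:key}, and let $0\le j\le J$. Let $Y$ be a level-$j$ pool. Form $Y'$ by keeping each element of $Y$ independently with probability $\rho_j^2$, independently of the data, so that $Y'$ is a level-$(j+1)$ pool. Compute $u=u_j(Y)$ and $u'=u_{j+1}(Y')$ with fresh runs. With probability at least $1-\alpha_{J+1}$,
\begin{equation}\label{eq:nest}
\|u'-u\|^2\le\|u'\|^2-\|u\|^2+1/J .
\end{equation}
\end{lemma}

\begin{proof}
Consider any points $y_1,\ldots,y_{M+1}$ in the unit ball. Let $z=\sum_iw_iy_i$ be the point of smallest norm in their convex hull, written as a convex combination. Let $z_i$ be the corresponding point when $y_i$ is omitted, and put $g_i=(\|z_i\|^2-\ip{z_i}{y_i})_+\le2$.

Suppose that $g_i>0$. The point $z_i+(g_i/4)(y_i-z_i)$ belongs to the full hull, so
\[
\|z\|^2\le\|z_i\|^2-\frac{g_i^2}2+\frac{g_i^2}{16}\|y_i-z_i\|^2\le\|z_i\|^2-\frac{g_i^2}4 .
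\]
Optimality of $z_i$ gives $\ip{z_i}{y_k-z_i}\ge0$ for $k\ne i$, so
\[
\|z\|^2\ge\|z_i\|^2+2\ip{z_i}{z-z_i}\ge\|z_i\|^2-2w_ig_i .
\]
Therefore $g_i\le8w_i$ for every $i$, and $\sum_ig_i\le8$. If the points are i.i.d., symmetry yields
\begin{equation}\label{eq:loo}
\E g_{M+1}\le8/(M+1).
\end{equation}

Now condition on the data, on $Y$, and on a value of $|Y'|$ that is at least $b$. Then $Y'$ is a uniform subset of $Y$ of that size. Each run on $Y'$ thus has the law of a run on $Y$, and is independent of the runs that define $u$. Since $u'$ is a convex combination of $M_{j+1}$ such outputs, \eqref{eq:loo} gives, conditionally,
\[
\E\bigl(\|u\|^2-\ip u{u'}\bigr)_+\le8M_{j+1}/M_j\le\alpha_{J+1}/(4J).
\]
We also have $\|u'-u\|^2=\|u'\|^2-\|u\|^2+2(\|u\|^2-\ip u{u'})$. By Markov's inequality, \eqref{eq:nest} fails with conditional probability at most $\alpha_{J+1}/2$. By \eqref{eq:small}, the event $|Y'|<b$ adds at most $\alpha_{J+1}/2$.
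\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
For $0\le j\le J+1$, choose an upper quantile $c_j\in[0,1]$ such that
\begin{equation}\label{eq:quant}
\P\bigl(\|u_j(Y)\|^2\ge c_j\bigr)\ge\alpha_j,\qquad\P\bigl(\|u_j(Y)\|^2>c_j\bigr)\le\alpha_j .
\end{equation}
The probabilities are over the data, a level-$j$ pool $Y$, and the runs. The numbers $c_j$ are deterministic and are the same for $I$ and $I'$. Fix $1\le j\le J$. We will bound the spread of $R_j$ in terms of $c_{j+1}-c_{j-1}$.

\medskip\noindent\emph{Step 1: the aggregate nearly reaches the preceding quantile.} Write $X$ for the data indexed by $I$, and let
\[
h(X)=\P\bigl(\|u_j(Y)\|^2\ge c_{j-1}-1/J\bigm|X\bigr),\qquad A=\{x:h(x)<\alpha_j/2\}.
\]
We claim that $\P(X\in A)<\alpha_{j-1}$. Suppose otherwise.

Attach independent Bernoulli$(\rho_{j-1})$ marks $\xi_i$ to the observations. Let $(\tilde X,\tilde\xi)$ be a $\rho_{j-1}^2$-correlated copy of $(X,\xi)$, with kept set $F$. Then $\tilde Y=\{i:\tilde\xi_i=1\}$ is a level-$(j-1)$ pool for $\tilde X$. Let $\tilde u$ be its hull point. Apply Lemma \ref{lem:rhc} to the indicator of $A$ and to the conditional probability of $\{\|\tilde u\|^2\ge c_{j-1}\}$ given $(\tilde X,\tilde\xi)$. By \eqref{eq:quant},
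\[
\P\bigl(X\in A,\ \|\tilde u\|^2\ge c_{j-1}\bigr)\ge\alpha_{j-1}^K=\alpha_j .
\]
Put $Y=\tilde Y\cap F$. The datasets agree on $Y$, so $u_j(Y)$ can be computed from either one. Lemma \ref{lem:nest} applies to the pair $(\tilde Y,Y)$ with data $\tilde X$. The left side of \eqref{eq:nest} is nonnegative, so
\[
\P\bigl(X\in A,\ \|u_j(Y)\|^2\ge c_{j-1}-1/J\bigr)\ge\alpha_j-\alpha_{J+1}>\alpha_j/2 .
\]
However, $Y$ is independent of $X$ and keeps each index with probability $\rho_{j-1}^3=\rho_j$. The probability on the left is therefore $\E[1_A(X)h(X)]\le\alpha_j/2$. This contradiction proves the claim.

Given $X$, the $N_j$ candidates for $U_j(I)$ are independent. Hence
\begin{equation}\label{eq:reach}
\P\bigl(\|U_j(I)\|^2<c_{j-1}-1/J\bigr)\le\alpha_{j-1}+e^{-N_j\alpha_j/2}\le\alpha_{j-1}+2\alpha_j\le2\alpha_0 .
\end{equation}
The same bound holds for $U_j'(I')$.

\medskip\noindent\emph{Step 2: the two tails of $R_j$ are close.} Choose quantiles $t_-$ and $t_+$ with
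\[
\P(R_j<t_-)\le5\alpha_0\le\P(R_j\le t_-),\qquad\P(R_j>t_+)\le5\alpha_0\le\P(R_j\ge t_+).
\]
Let $\mathcal G$ be the event that both aggregates have squared norm at least $c_{j-1}-1/J$. By \eqref{eq:reach}, each of the events $\mathcal G\cap\{R_j\ge t_+\}$ and $\mathcal G\cap\{R_j\le t_-\}$ has probability at least $\alpha_0$.

Now let $X$ denote the data indexed by $I\cup I'$, and let $\tilde X$ be a $\rho_j$-correlated copy with kept set $F$. Compute the two aggregates on each dataset with independent pools and runs. Tildes denote quantities computed from $\tilde X$. Applying Lemma \ref{lem:rhc} to conditional probabilities given the data, we get
\begin{equation}\label{eq:meet}
\P\bigl(\mathcal G\cap\tilde{\mathcal G}\cap\{R_j\ge t_+,\ \tilde R_j\le t_-\}\bigr)\ge\alpha_0^K\ge\alpha_j .
\end{equation}

Take any one of the $N_j$ candidate pools $Y$ for $U_j(I)$, and any one of the $N_j$ candidate pools $\tilde Y$ for $\tilde U_j(I)$. The datasets agree on $Y^\circ=Y\cap\tilde Y\cap F$. Compute $u^\circ=u_{j+1}(Y^\circ)$ with fresh runs. Lemma \ref{lem:nest} applies to $(Y,Y^\circ)$ with data $X$, and to $(\tilde Y,Y^\circ)$ with data $\tilde X$. Also, by \eqref{eq:quant}, $\|u^\circ\|^2\le c_{j+1}$ except with probability $\alpha_{j+1}$.

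We take a union bound over all pairs of candidates, for both $I$ and $I'$. These three conclusions hold for every pair, except with probability at most
\[
2N_j^2(2\alpha_{J+1}+\alpha_{j+1})\le24\,\alpha_j^{K-4}<\alpha_j .
\]
There is thus an outcome in the event \eqref{eq:meet} at which they all hold. At this outcome, consider the pair of pools that won the two maximizations on $I$. By \eqref{eq:nest}, both $U_j(I)$ and $\tilde U_j(I)$ are within squared distance
\[
\omega_j=c_{j+1}-c_{j-1}+2/J
\]
of the same point $u^\circ$. In particular $\omega_j\ge0$, and $\|U_j(I)-\tilde U_j(I)\|\le2\sqrt{\omega_j}$. The same is true on $I'$. All aggregates lie in the unit ball, so
\[
t_+-t_-\le R_j-\tilde R_j\le4\sqrt{\omega_j}.
\]
The two outer quantities are deterministic, and we conclude that $t_+-t_-\le4\sqrt{\omega_j}$.

\medskip\noindent\emph{Step 3: averaging over levels.} Two independent copies of $R_j$ both lie in $[t_-,t_+]$ except with probability $20\alpha_0$, and they never differ by more than $2$. By Jensen's inequality,
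\[
\E|R_j-\E R_j|\le4\sqrt{\omega_j}+40\alpha_0=4\sqrt{\omega_j}+1/J .
\]
As in the usual energy increment argument, the sum telescopes:
\[
\sum_{j=1}^J\omega_j=c_{J+1}+c_J-c_1-c_0+2\le4 .
\]
By the Cauchy--Schwarz inequality, the average in the theorem is at most $8/\sqrt J+1/J$.
\end{proof}

Theorem \ref{thm:key} does not require $\sigma$ to be small. That condition is needed only to ensure that aggregation nearly preserves the mean. We now state the main result.

\begin{theorem}[Replication Prediction]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\varepsilon$, $d$ and $J$, and let $n\ge(1+\varepsilon)b$. For every $\psi$ and $P$,
\begin{equation}\label{eq:main}
\E|\hat q-q|\le2e^{-\sqrt{\varepsilon d/8}}+\frac{9\cdot7^d}{\sqrt J}+2\sqrt{B\sigma}+e_b .
\end{equation}
Here $e_b$ depends only on $(\varepsilon,d,J,b)$ and tends to $0$ as $b\to\infty$.

\item[(ii)] For every $\varepsilon\in(0,1]$ and $\eta>0$ there are $d$, $J$, $b_0$ and $\sigma_0>0$, depending only on $(\varepsilon,\eta)$, such that $\E(\hat q-R)^2\le\eta$ whenever $b\ge b_0$, $n\ge(1+\varepsilon)b$ and $\sigma\le\sigma_0$.

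\item[(iii)] Let $\mathcal C_b$ be any sequence of classes of pairs $(\psi,P)$. There are sample sizes $n=(1+o(1))b$ and predictors of $R$ whose mean squared error tends to zero uniformly over $\mathcal C_b$ if and only if $\sup_{\mathcal C_b}\sigma\to0$. In that case HARP is such a predictor, with parameters depending only on the sequence $\sup_{\mathcal C_b}\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the effect of aggregation on the mean. Condition on the $N_j$ pools used by $U_j=U_j(I_0)$, and suppose that all have size at least $b$. Then $U_j=\sum_kw_k\psi_k$ is a convex combination, with random weights, of at most $B$ outputs. The pools are independent of the data, so each $\psi_k$ has mean $m$ and covariance $C$. For any unit vector $z$, the Cauchy--Schwarz inequality and \eqref{eq:sigma} give, conditionally,
\[
\E\ip z{U_j-m}=\sum_k\E\bigl[w_k\ip z{\psi_k-m}\bigr]\le\sqrt\sigma\sum_k(\E w_k^2)^{1/2}\le\sqrt{B\sigma}.
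\]
Removing the conditioning with \eqref{eq:small}, we obtain
\begin{equation}\label{eq:bias}
\bigl|\,\|\E U_j\|^2-q\bigr|\le2\|\E U_j-m\|\le2\sqrt{B\sigma}+4Be^{-r/6}.
\end{equation}

Next we record two bounds on the weights. For $y=\sqrt{\gamma/d}$ we have $2/\tau-1\ge1+2y^2$, and so $T_d(2/\tau-1)\ge\frac12(1+2y)^d\ge\frac12e^{dy}$. The roots of $Q$ are positive, so its coefficients alternate in sign and $\sum_i|a_i|=|Q(-1)|\le T_d(2/\tau+1)$. Since $\tau\ge7/8$ and $T_d(x)\le(2x)^d$ for $x\ge1$,
\begin{equation}\label{eq:cheb}
Q(1)=1,\qquad\sup_{[0,\tau]}|Q|\le2e^{-\sqrt{\gamma d}},\qquad\sum_i|a_i|\le7^d .
\end{equation}

The conditional mean of $U_j(I)$ given the data is a symmetric function of $s$ observations, with values in the unit ball. Let $W_k$ be the total squared $L^2$ norm of the terms of order $k$ in its Hoeffding decomposition. Then $W_0=\|\E U_j\|^2$ and $\sum_kW_k\le1$. The sets $I_0$ and $I_i$ share $s-\ell_i$ indices, and the two aggregates are independent given the data. Orthogonality of the decomposition gives
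\[
\E\ip{U_j(I_0)}{U_j'(I_i)}=\sum_{k=0}^sW_kH_{ik},\qquad H_{ik}=\binom{s-\ell_i}k\Big/\binom sk .
\]
We have $H_{0k}=1$. For $i\ge1$ we have $0\le H_{ik}\le\tau^{ik}$, and $H_{ik}\to\tau^{ik}$ for each fixed $k$ as $b\to\infty$. Hence $\max_{i\le d,\,k\le s}|H_{ik}-\tau^{ik}|\to0$, and
\[
\sum_ia_i\,\E\ip{U_j(I_0)}{U_j'(I_i)}=W_0+\sum_{k\ge1}W_kQ(\tau^k)+o(1),
\]
uniformly in $\psi$ and $P$. By \eqref{eq:bias} and \eqref{eq:cheb}, the sum in \eqref{eq:harp} has bias at most $2e^{-\sqrt{\gamma d}}+2\sqrt{B\sigma}+o(1)$. By Theorem \ref{thm:key}, applied to each pair $(I_0,I_i)$, its mean absolute deviation is at most $9\cdot7^d/\sqrt J$ for large $b$. Truncation to $[0,1]$ cannot increase the error. This proves (i).

By \eqref{eq:sigma}, $\E(\hat q-R)^2\le2\E|\hat q-q|+4\sigma^2$. Part (ii) follows by choosing first $d$, then $J$, and then $\sigma_0$ and $b_0$.

In (iii), necessity holds because every predictor has risk at least $\sigma^2$. For sufficiency, apply (ii) with $\varepsilon=\eta=1/k$. This gives a predictor with risk at most $1/k$ on $\mathcal C_b$ for all $b\ge b_k$, where we may take $b_k$ strictly increasing. Use this predictor for $b_k\le b<b_{k+1}$.
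\end{proof}

For sparse graphs, $D_b$ is close to zero and an additive error bound says little about it. We now pass to relative error. Let $\varphi$ be an algorithm with values anywhere in a separable Hilbert space, and let $\Delta$ be the squared distance between its outputs on two independent samples of size $b$. When $\varphi$ is the indicator vector of the edge set, this agrees with the earlier definition of $\Delta$. We use one assumption.
\begin{itemize}
\item[(A$_\delta$)] There is a constant $v>0$ such that $\P(|\Delta/v-1|>\delta)\le\delta$.
\end{itemize}
The constant $v$ is unknown and may have any order of magnitude. No moments are assumed.

This assumption is again necessary. Suppose that a positive predictor $g$, which may use $P$ and the first study, satisfies $\P(|\Delta/g-1|>\delta)\le\delta\le1/5$. Let $g'$ be the same predictor computed from the second study, extended by spare observations if needed. By symmetry, $g/g'$ lies between $(1-\delta)/(1+\delta)$ and its reciprocal with probability at least $1-2\delta$. Since $g$ and $g'$ are independent, the same is true of $g/v$ for some constant $v$. Thus (A$_{4\delta}$) holds.

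For $h>0$, the kernel $\exp(-\|y-y'\|^2/h)$ is positive definite \citep{Schoenberg}. It is therefore the inner product of a feature map into the unit sphere of a separable Hilbert space. Let $\hat q(h)$ be HARP applied to $\varphi$ followed by this map. We use the same runs for every $h$. Define
\[
\hat h=\max\bigl\{h\in2^{\mathbb Z}:\hat q(h)\le1/2\bigr\},\qquad\hat v=-\hat h\log\hat q(\hat h),
\]
and put $\hat v=0$ if this is undefined.

\begin{theorem}[Ratio Consistency]\label{thm:ratio}
For every $\varepsilon,\eta\in(0,1]$ there are $d$, $J$, $b_0$ and $\delta>0$, depending only on $(\varepsilon,\eta)$, with the following property. If $b\ge b_0$, $n\ge(1+\varepsilon)b$ and $(\varphi,P)$ satisfies {\rm(A$_\delta$)}, then
\[
\P\bigl(|\hat v/v-1|>\eta\bigr)\le\eta .
\]
\end{theorem}

\begin{proof}
Take $\delta\le1/2$. On the event $|\Delta/v-1|\le\delta$, the mean value theorem gives $|e^{-\Delta/h}-e^{-v/h}|\le\delta$ for every $h$. At bandwidth $h$ the overlap is $e^{-\Delta/h}$. Its mean is thus within $2\delta$ of $e^{-v/h}$, and its oracle risk is at most $2\delta$. By \eqref{eq:main}, for every $h$,
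\[
\E|\hat q(h)-e^{-v/h}|\le\kappa,\qquad\kappa=2e^{-\sqrt{\varepsilon d/8}}+\frac{9\cdot7^d}{\sqrt J}+2\sqrt B\,(2\delta)^{1/4}+2\delta+e_b .
\]
Let $\mathcal H$ be the set of powers of two in $[v/2,\,12\cdot7^dv]$. It has at most $3d+6$ elements. Except with probability $20(3d+6)\kappa/\eta$,
\begin{equation}\label{eq:band}
\max_{h\in\mathcal H}|\hat q(h)-e^{-v/h}|\le\eta/20 .
\end{equation}

To handle larger bandwidths, compare every run with one output of $\varphi$ on an independent sample. Except with probability $(d+2)JB(\delta+e^{-r/6})$, all pools have size at least $b$, and all runs are within squared distance $(1+\delta)v$ of that output. Any two runs are then within squared distance $6v$. Every inner product in \eqref{eq:harp} lies in $[1-6v/h,1]$, and \eqref{eq:cheb} gives $\hat q(h)>1/2$ for all $h>12\cdot7^dv$.

Suppose that both events hold. The power of two in $[v/2,v)$ has $\hat q(h)\le e^{-1}+0.05<1/2$. Hence $\hat h\in\mathcal H$, and by \eqref{eq:band}, $e^{-2}\le e^{-v/\hat h}\le0.55$. It follows that
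\[
\Bigl|\frac{\hat v}v-1\Bigr|=\frac{|\log\hat q(\hat h)+v/\hat h|}{v/\hat h}\le\frac{\eta/20}{(e^{-2}-0.05)\log(1/0.55)}\le\eta .
\]
Since $de^{-\sqrt{\varepsilon d/8}}\to0$ as $d\to\infty$, we can make the total failure probability at most $\eta$ by choosing $d$, then $J$, and then $\delta$ and $b_0$.
\end{proof}

Theorem \ref{thm:ratio} applies directly to regularization selection. Suppose that (A$_\delta$) holds at each of $k$ grid points, with constants $v(\Lambda)$. With probability at least $1-k\eta$, the whole curve $v(\Lambda)/\binom p2$ is estimated within a factor $1\pm\eta$. Apply the StARS rule with cut point $\beta$ to the estimated curve. Its choice then lies between the choices made from the true curve with cut points $\beta/(1+\eta)$ and $\beta/(1-\eta)$. The true curve now describes graphs fitted on $n/(1+\varepsilon)$ observations.

The next result shows that the spare observations cannot be dispensed with, however small the oracle risk is. The construction uses additive secret sharing; see \citet{BIVW} for its connection with indistinguishability.

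\begin{theorem}[Need for Spare Observations]\label{thm:lower}
Suppose that $0\le n-b=o(\sqrt b)$, and let $\sigma_b>0$ be any sequence. There are dimensions $p$, deterministic graph estimators and classes $\mathcal P_b$ of distributions such that $\sigma\le\sigma_b$ throughout $\mathcal P_b$ under the sign coding, and
\[
\inf_{\hat D}\sup_{P\in\mathcal P_b}\E|\hat D-D_b|\ge1/4-o(1).
\]
The infimum is over all estimators based on $n$ observations and on full knowledge of the algorithm and the class.
\end{theorem}

Since $0\le D_b\le1/2$, this is the error of the constant guess $1/4$.

\begin{proof}
Let $k=\max(n-b,1)$, and choose an even $T$ with $k\ll T\ll\sqrt b$. For $w\in\{k,T/2\}$, define a random function $f:\mathbb Z\to\{\pm1\}$ as follows. Start with the $T$-periodic function that equals $1$ on $w$ consecutive residues and $-1$ on the others. Translate it uniformly and multiply it by a fair sign.

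On any $k+1$ consecutive integers, $f$ changes sign at most once. A change occurs at each given gap with probability $2/T$, and the first value is an independent fair sign. The law of this restriction is therefore the same for both values of $w$.

Let $S,S'$ be independent Binomial$(b,1/2)$ variables. For $w=k$, we have $\P(f(S)\ne f(S'))\le2k/T\to0$. For $w=T/2$, this probability tends to $1/2$, because $S-S'$ modulo $T$ is within $O(T/\sqrt b)$ of uniform in total variation.

We now hide $f$ in a distribution. Take labels $1,\ldots,2L$. For every set $A$ of $b$ labels, draw signs $(y_{l,A})_{l\in A}$ uniformly subject to
\[
\prod_{l\in A}y_{l,A}=f\bigl(|A\cap\{1,\ldots,L\}|\bigr),
\]
independently over $A$. Given these signs, an observation consists of a uniform label $l$ and all the signs $y_{l,A}$ with $A\ni l$. On $b$ observations whose labels are distinct and form $A$, the algorithm returns the product above. If a label is repeated, it returns $1$. This algorithm does not depend on $f$.

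Suppose that the $n$ observed labels are distinct. If $A$ is not contained in the observed set, its visible signs are independent and uniform. If it is contained in that set, then $|A\cap\{1,\ldots,L\}|$ lies in a window of $k+1$ integers determined by the observed labels. After averaging over $f$ and the signs, the data therefore have the same law for both values of $w$.

Use an independent copy of this construction, with the same $w$, for each of the $N=\binom p2$ possible edges. Take $N\ge\max(b,\sigma_b^{-2})$ and $L\ge bNn^2$. This defines two priors on distributions. Let $\mathcal P_b$ be the union of their supports. Under each $P\in\mathcal P_b$ the edges are independent, so $\sigma^2\le1/N$. The probability of any repeated label is $o(1)$, so the two mixture laws of the data are at total variation distance $o(1)$. Finally, under each prior $D_b$ is an average of $N$ i.i.d.\ bounded variables. It converges in mean to $0$ under one prior and to $1/2$ under the other. The two Bayes risks of any estimator must then sum to at least $1/2-o(1)$.
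\end{proof}

The same device shows that Theorem \ref{thm:main} does not extend from inner products to arbitrary bounded similarities. Use sets $A$ of size $2b$, and let every product equal one unknown sign. Let the algorithm return its input, and define the similarity of two outputs to be the product that they jointly reveal. This similarity equals the unknown sign with probability close to one. Yet the mixture law of fewer than $2b$ observations does not depend on that sign.

\section{Examples}
\label{sec:examples}

The constants in \eqref{eq:par} rule out a numerical study of HARP as defined here. We instead verify (A$_\delta$) in some standard settings. The verification never involves overlapping subsamples.

\subsection{Gaussian Graphical Models}

Let $P=N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\Gamma,\Gamma]$, and let $\hat\Sigma=b^{-1}\sum_{i\le b}X_iX_i^T$. Neighborhood selection \citep{MB06} computes, for each vertex $j$,
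\[
\hat\beta^j\in\mathop{\rm arg\,min}_{\beta:\,\beta_j=0}\Bigl\{\tfrac12(e_j-\beta)^T\hat\Sigma(e_j-\beta)+\lambda\|\beta\|_1\Bigr\},
\]
and combines the supports by the ``and'' rule or the ``or'' rule. The next result needs neither an irrepresentable condition nor a lower bound on edge strength.

\begin{proposition}\label{prop:ggm}
There are constants $C_0,C_1$, depending only on $\Gamma$ and an integer $d_0$, with the following property. If $b\ge C_0\log p$ and $\lambda\ge C_0\sqrt{\log p/b}$, then $\Var(\Delta)\le C_1(1+\E\Delta)$ for
\begin{enumerate}
\item[(a)] neighborhood selection, if the true graph has maximum degree at most $d_0$;
\item[(b)] the graphical lasso, if each connected component of the graph $\{(k,l):|\Sigma_{kl}|>\lambda/2\}$ has at most $d_0$ vertices.
\end{enumerate}
In both cases, if $\E\Delta\to\infty$, then {\rm(A$_\delta$)} holds with $v=\E\Delta$ and $\delta\to0$.
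\end{proposition}

\begin{proof}
All constants below depend only on $\Gamma$ and $d_0$. For any small constant $c>0$, taking $C_0$ large ensures that $\max_{k,l}|\hat\Sigma_{kl}-\Sigma_{kl}|\le c\lambda$ with probability at least $1-p^{-8}$. We first show that, on this event, each edge decision uses a fixed bounded set of variables. In case (b), the solution splits over the stated components by the exact thresholding rule of \citet{WFS} and \citet{MH}: the graphical lasso decomposes over any partition for which $|\hat\Sigma_{kl}|\le\lambda$ across blocks.

In case (a), fix $j$. Let $\beta^*$ be the population regression vector, with support $\mathcal N_j$, and put $g=\hat\beta^j-\beta^*$. We have $\|\beta^*\|_1\le\Gamma^2\sqrt{d_0}$. For small $c$, the gradient of the loss at $\beta^*$ has entries at most $\lambda/2$ in absolute value. Convexity then gives $\|\hat\beta^j\|_1\le3\|\beta^*\|_1$. After decreasing $c$, the optimality conditions imply
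\[
|(\Sigma g)_k+\lambda z_k|\le\lambda/4\qquad(k\ne j),
\]
where $z$ is a subgradient of the $\ell_1$ norm at $\hat\beta^j$. Hence
\[
\Gamma^{-1}\|g\|_2^2\le g^T\Sigma g\le\tfrac54\lambda\|g_{\mathcal N_j}\|_1-\tfrac34\lambda\|g_{\mathcal N_j^c}\|_1 .
\]
It follows that $\|g\|_1=O(\lambda)$ and $\|\Sigma g\|_2=O(\lambda)$. Every active coordinate has $|(\Sigma g)_k|\ge3\lambda/4$. So there is a constant $C_2$ that bounds both $\|g\|_1/\lambda$ and the size of the active set.

Join $k$ and $l$ in an auxiliary graph when $|\Sigma_{kl}|>1/(2C_2)$. Its degrees are at most $4C_2^2\Gamma^2$. Suppose that a connected component $A$ of the active set in this graph neither meets nor is adjacent to $\mathcal N_j$. Then $g_A=\hat\beta^j_A$, and
\[
0<g_A^T\Sigma_{AA}g_A\le\|g_A\|_1\bigl(-\tfrac34\lambda+\tfrac12\lambda\bigr)<0,
\]
which is impossible. The active set therefore lies in the deterministic set of vertices within distance $C_2$ of $\mathcal N_j$. These sets have bounded size, and each vertex belongs to a bounded number of them. Thus $\hat\beta^j$ equals the lasso restricted to this set, which is almost surely unique.

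In both cases, let $\Delta^\circ$ be the number of discordant edges for the restricted estimator. Then $\P(\Delta\ne\Delta^\circ)\le2p^{-8}$ and $\Delta^\circ=\sum_eF_e$. Here $F_e$ is an indicator that depends only on a set $V_e$ of columns of the two datasets, and each column lies in at most $C_3$ of the sets $V_e$.

We finish with a standard Hermite argument. After whitening the data, the columns in $V_e$ correspond to an orthogonal projection $\Pi_e$, and the eigenvalue bounds give $\sum_e\Pi_e\preceq C_3\Gamma^2I$. Let $\mathsf E_e$ denote conditional expectation given these columns. On the Hermite polynomials of degree $k\ge1$, it acts as $\Pi_e^{\otimes k}\preceq\Pi_e\otimes I^{\otimes(k-1)}$. Hence $\sum_e\mathsf E_e\preceq C_3\Gamma^2I$ on centered functions. With $G=\Delta^\circ-\E\Delta^\circ$,
\[
\E G^2=\sum_e\E\bigl[(F_e-\E F_e)\,\mathsf E_eG\bigr]\le\Bigl(\sum_e\Var(F_e)\Bigr)^{1/2}\bigl(C_3\Gamma^2\,\E G^2\bigr)^{1/2}.
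\]
So $\Var(\Delta^\circ)\le C_3\Gamma^2\,\E\Delta^\circ$. Since $\Delta,\Delta^\circ\le p^2$, the stated bound for $\Delta$ follows. The last assertion is Chebyshev's inequality.
\end{proof}

\subsection{Other High-dimensional Estimators}

Assumption (A$_\delta$) is a property of the law of a single output. Suppose that, for some deterministic $\mu$ and $v$ and every $t>0$,
\[
2\|\varphi-\mu\|^2/v\stackrel P\to1,\qquad\sup_{\|z\|=1}\P\bigl(|\ip z{\varphi-\mu}|>t\sqrt v\bigr)\to0 .
\]
Let $\varphi'$ be an independent output. Conditioning on it shows that $\ip{\varphi-\mu}{\varphi'-\mu}=o_P(v)$, and so $\Delta/v\to1$ in probability.

If $\varphi-\mu$ is spherically symmetric in $\mathbb R^p$ with $p\to\infty$, the second condition follows from the first. This is the case in linear regression with an isotropic Gaussian design and independent noise, for any estimator that is equivariant under rotations and shifts of the coefficient vector. Theorem \ref{thm:ratio} then estimates the squared estimation error $v/2$ whenever that error concentrates. The loss need not be smooth or convex, and the procedure does not need to know it.

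Theorems \ref{thm:main} and \ref{thm:ratio} also apply, under their oracle conditions, to selected sets of variables, to clusterings of the variables coded by co-membership matrices, and to principal subspaces coded by projections.

\section{Conclusions}

Subsampling assesses the stability of an arbitrary algorithm at the cost of a smaller sample size. We have shown that this cost can be made an arbitrarily small fraction of the data, asymptotically, whenever the outcome of a replication is predictable by an oracle. The result holds for inner products in additive error and for squared distances in relative error. It concerns replicability and makes no claim that a replicable graph is correct.

Two questions remain open. The first is practical. Our bound on the number of runs is of order $\exp\exp(O(J^2))$ for fixed $\varepsilon$, and the required oracle risk is correspondingly small. We do not know whether polynomial dependence on the accuracy is possible under the oracle condition alone. The second is the exact number of spare observations. Theorem \ref{thm:main} shows that a suitable $o(b)$ suffices, and Theorem \ref{thm:lower} shows that $o(\sqrt b)$ does not.

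\end{document}
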